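\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Minimum Delay Broadcast with Mutual Information Accumulation: A Conditionally Optimal $\frac12\ln^2 n$ Approximation for Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum delay broadcast to $n$ nodes that accumulate mutual information from rateless transmissions. Transmissions are orthogonal, and the link capacities are static, known and arbitrary. We prove three results. (i) Accumulation reduces the optimal delay by a factor of at most $(\frac12+o(1))\ln^2 n$, and some networks attain this factor. (ii) If the capacities are reciprocal up to a constant factor, a deterministic polynomial time algorithm comes within $(\frac12+o(1))\ln^2 n$ of the minimum delay. Without reciprocity, the ratio is $(2+o(1))\ln^2 n$. (iii) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(L^{O(\log\log L)})$, no polynomial time algorithm achieves the ratio $(\frac12-\eta)\ln^2 n$ for any fixed $\eta>0$, even with symmetric capacities. Under this assumption, the approximability of the problem on reciprocal networks is therefore determined, including the leading constant. The best ratio is achieved by schedules that use no accumulation at all. The same results hold for minimum energy broadcast with energy accumulation.
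\end{abstract}

\section{Introduction}
\label{section:intro}

A wireless transmission that is too weak to be decoded still carries information. With rateless codes, a receiver can store what it overhears and decode once the total reaches the packet size. This technique is called \emph{mutual information accumulation} \cite{molisch,draper}. It makes scheduling difficult, because the value of a transmission depends on all the other transmissions that its receivers hear.

Urgaonkar and Neely \cite{un} formulated the problem of broadcasting a packet to $n$ nodes in minimum time with accumulation. For a fixed decoding order this is a linear program, but there are $n!$ orders. They proposed a search of complexity $O(n!)$ and expected the problem to be NP-complete. For a single destination, they also compared accumulation with traditional routing, and found by simulation that simple heuristics come close to the optimum. Their work suggests two questions about broadcast. How much can accumulation gain? And how close to the optimum can an efficient algorithm be guaranteed to come?

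In this paper, we consider both questions in the worst case over link capacities. First, we show that the largest possible gain over traditional broadcast is $(\frac12+o(1))\ln^2 n$ (Section \ref{section:gain}). Second, we give a polynomial time algorithm with approximation ratio $(\frac12+o(1))\ln^2 n$ when the two directions of each link have capacities within a constant factor, and one with ratio $(2+o(1))\ln^2 n$ for all networks (Section \ref{section:alg}). Third, we show that the constant $\frac12$ cannot be lowered, even for symmetric capacities, unless NP problems of size $L$ can be solved deterministically in time $L^{O(\log\log L)}$ (Section \ref{section:hard}). This is the assumption under which Feige \cite{feige} established the $\ln n$ threshold for set cover. Our algorithms output traditional schedules. Under this assumption, then, accumulation does not improve the leading term of any worst case ratio achievable in polynomial time on reciprocal networks.

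Earlier work on accumulative broadcast mostly concerns energy accumulation, which leads to the same optimization problem. NP-completeness results and heuristics appear in \cite{maric,agarwal,hong}. Two works are closest to ours. Baghaie, Krishnamachari and Molisch \cite{baghaie} treat a memoryless model with a deadline of $T$ slots. They rule out ratio $o(\log n)$ unless $\mathrm{P}=\mathrm{NP}$, and obtain ratios $O(n^\eps)$ and $O(T\log^2 n)$ for energy accumulation. Khabbazian and Gharouni Saffar \cite{khab} show that, for nodes in the plane, the gain of energy accumulation is bounded when the path loss exponent exceeds $2$, and is $\Theta(\log n)$ in the worst case when it equals $2$. For the problem of \cite{un,maric} with general link gains, we know of no earlier polylogarithmic ratio and no superlogarithmic hardness result. Without accumulation, ratio $O(\log n)$ is achievable \cite{calinescu}. Hardness of order $\log^{2-\eps}n$ is known for a different problem, group Steiner tree \cite{hk03}.

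The two logarithms have a simple origin. With accumulation, one short transmission per node can serve receivers that listen to $m$ nodes each, for all $m$ at once. Without it, each of about $\ln n$ scales of $m$ poses its own set cover problem, with a loss of $\ln m$. The total is $\int_1^n(\ln m)\,dm/m=\frac12\ln^2 n$. The main difficulty in the algorithm is that a greedy rule may choose transmitters that do not yet have the packet, which can double the cost. We show that nearly all transmitters of a fractional solution, counted by weight, can be informed beforehand at a cost of lower order. The main difficulty in the hardness proof is to make accumulation useless at almost all scales when a formula is unsatisfiable.

We build on several known techniques. The algorithm uses greedy covering \cite{chvatal} and the spiders and moats of node-weighted Steiner tree algorithms \cite{klein,guha}. The reduction combines a proof system with a set system, as in \cite{lund,feige}. The proof system comes from H{\aa}stad and Khot \cite{hastad} and is amplified following Zuckerman \cite{zuck}. Our product lemma is in the spirit of the analytic approach to parallel repetition \cite{ds} and of fortification \cite{mosh}.

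\section{Network Model}
\label{section:model}

We use the model of \cite{un}. The node set $V$ consists of a source $s$ and $n$ other nodes. One node transmits at a time, and only after it has decoded the packet. If node $i$ transmits for time $y$, then node $j$ collects $yC_{ij}$ units of information. A node decodes when its total reaches the packet size, which we normalize to $1$. The capacities $C_{ij}\ge0$ are rational and are part of the input. Every node is reachable from $s$ over links of positive capacity.

Nothing is lost by merging all transmissions of a node into one. A \emph{schedule} is therefore a vector $x\ge0$ of durations for which some ordering $s=v_0,v_1,\ldots,v_n$ satisfies
\begin{equation}
\sum_{l<m}x_{v_l}C_{v_lv_m}\ge1\qquad\forall m\in\{1,\ldots,n\}.
\label{eq:feasible}
\end{equation}
Its delay is $\sum_i x_i$, and $T^*$ denotes the minimum delay.\footnote{This is the minimum, over all orderings, of the broadcast linear program in \cite{un}. The greedy search proposed there does not always attain it (see Appendix B), and we do not use that search.} A schedule is \emph{traditional} if (\ref{eq:feasible}) holds with the sum replaced by a maximum. The minimum delay of a traditional schedule is $T_{\rm trad}$. If $x_i$ is read as an energy and $C_{ij}$ as a normalized channel gain, we obtain the minimum energy accumulative broadcast problem of \cite{maric}. All our results apply to it unchanged.

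A network is \emph{$\kappa$-reciprocal} if $C_{ij}\le\kappa C_{ji}$ for all $i,j$, and \emph{symmetric} if this holds with $\kappa=1$. For example, let $C_{ij}=\log_2(1+h_{ij}P_i/N_0)$ with reciprocal gains $h_{ij}=h_{ji}$. By concavity, the network is $\kappa$-reciprocal with $\kappa=\max_iP_i/\min_iP_i$.

Write $w_{ij}=1/C_{ij}\in(0,\infty]$ for $i\ne j$, $w_{ii}=0$, and $w(i,A)=\min_{j\in A}w_{ij}$. The \emph{star} $(i,y)$ is a transmission of duration $y$ by its \emph{center} $i$. It \emph{reaches} the nodes $j$ with $w_{ij}\le y$ and the sets $A$ with $w(i,A)\le y$. Finally, let $H_q=\sum_{k=1}^q1/k$ and
\[
\Gamma_n=\sum_{q=1}^n\frac{H_q}{q}=\tfrac12\ln^2n+O(\ln n).
\]

\section{Gain over Traditional Broadcast}
\label{section:gain}

\begin{thm}
Every network satisfies $T_{\rm trad}\le\Gamma_nT^*$. There are symmetric networks with $T_{\rm trad}\ge(\frac12-o(1))(\ln^2n)\,T^*$.
\label{thm:gain}
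\end{thm}

The extremal networks have two hops and contain set cover instances at many scales. We first describe these instances, which are used again in Section \ref{section:hard}.

\subsection{Scales and Checks}
\label{section:scales}

Fix an integer $K\ge100$ and put $\eps=1/K$. Let $M$ be large in terms of $K$, and let $g=K\lceil\ln M\rceil$. A \emph{scale} is an integer $m\le M^{1-6\eps}$ of the form $g\lceil(1+\eps)^i\rceil$ with $i\in\{0,1,\ldots\}$. There are $O(\ln M)$ scales.

\begin{lem}
Let $m$ be a scale. Given a set of $Km$ elements, called a \emph{bucket}, one can construct in time $M^{O(1)}$ at most $Kgm$ subsets of size $m$, called \emph{checks}, such that every set of at most $(K-2)\ln m$ elements is disjoint from some check.
\label{lem:checks}
\end{lem}

\begin{IEEEproof}
Split the bucket into $Kg$ cells of size $m/g$. Each check will be a union of $g$ cells. Fix $t\le(K-2)\ln m\le g$ cells. A uniformly random set of $g$ cells avoids them with probability at least
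\[
\Big(1-\frac{t}{(K-1)g}\Big)^g\ge e^{-t/(K-2)}\ge\frac1m,
\]
where we used $1-u\ge e^{-u/(1-u)}$. We can thus choose checks greedily, each avoiding at least a $1/m$ fraction of the small sets of cells not avoided so far. There are at most $2^{Kg}=M^{O(1)}$ sets of cells. Hence $Kgm$ steps suffice, and each can be done by exhaustive search.
\end{IEEEproof}

\begin{lem}
Given $M$ nonnegative numbers, let $h(u)$ be the fraction of them that exceed $u$. Suppose that
\begin{equation}
h((1-\eps)m)\ge(1-3\eps)\frac{\ln m}{m}
\label{eq:tail}
\end{equation}
for every scale $m$. Then their average is at least $(\frac12-10\eps)\ln^2M$.
\label{lem:integrate}
\end{lem}

\begin{IEEEproof}
For $u\in[M^\eps,M^{1-7\eps}]$, the smallest scale $m$ with $(1-\eps)m\ge u$ satisfies $m\le(1+3\eps)u$. Thus $h(u)\ge(1-6\eps)(\ln u)/u$ on this interval. The average equals
\[
\int_0^\infty h(u)\,du\ge\tfrac12(1-6\eps)\big((1-7\eps)^2-\eps^2\big)\ln^2M\ge(\tfrac12-10\eps)\ln^2M.
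\]
\end{IEEEproof}

\subsection{Characterizing the Largest Gain}

\begin{IEEEproof} \emph{(Theorem \ref{thm:gain}):}
Fix an optimal schedule $x$ and its ordering. Say that a star \emph{covers} the nodes that it reaches and that come after its center. Any family of stars covering $V\setminus\{s\}$ gives a traditional schedule. Repeatedly choose a star with the least duration per newly covered node.

Suppose that $q$ nodes are uncovered and that this least ratio is $\rho$. For each $i$, the $k$th smallest value $w_{ij}$ over uncovered nodes $j$ after $i$ is at least $k\rho$. Summing (\ref{eq:feasible}) over the uncovered nodes gives $q\le T^*H_q/\rho$. The sequence $H_q/q$ is decreasing, so a step that covers $k$ nodes costs
\begin{equation}
k\rho\le T^*\sum_{l=q-k+1}^qH_l/l.
\label{eq:step}
\end{equation}
The total is at most $\Gamma_nT^*$.

For the lower bound, let $M=\lfloor n^{1-\eps}\rfloor$. Link $M$ transmitters to $s$ with capacity $1$. For each scale $m$, form $\lfloor M/(Km)\rfloor$ disjoint buckets of transmitters. For each check of each bucket, add a receiver linked with capacity $1/m$ to the members of the check. This uses $O(M\ln^2M)\le n$ nodes. Link the remaining nodes to $s$ with capacity $1$. All links are symmetric, and all other capacities are zero.

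If $s$ and every transmitter send for one unit of time, all nodes decode. Thus $T^*\le M+1$. In a traditional schedule, every check at scale $m$ contains a transmitter of duration at least $m$. By Lemma \ref{lem:checks}, each bucket contains more than $(K-2)\ln m$ such transmitters. The buckets at one scale contain $(1-o(1))M$ transmitters, so (\ref{eq:tail}) holds for the durations. Lemma \ref{lem:integrate} gives $T_{\rm trad}\ge(\frac12-10\eps)M\ln^2M$. Since $\eps$ is arbitrarily small, the theorem follows.
\end{IEEEproof}

\section{Approximating the Minimum Delay}
\label{section:alg}

The upper bound just proved uses the optimal decoding order, which an algorithm does not know. In a reciprocal network, it can be dispensed with.

\begin{thm}
One can compute in deterministic polynomial time a traditional schedule whose delay is at most
\begin{enumerate}
\item[(a)] $\big(\frac12\ln^2n+O(\kappa\ln^{3/2}n\,\ln\ln n)\big)T^*$, if the network is $\kappa$-reciprocal;
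\item[(b)] $(2+o(1))(\ln^2n)\,T^*$, for an arbitrary network.
\end{enumerate}
\label{thm:alg}
\end{thm}

Both parts round the same linear program. We assume throughout that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration.

\subsection{Problem Relaxation}
\label{section:lp}

Consider the following program:
\begin{align}
\textrm{Minimize:}\quad&\sum_{i\in V}x_i\nonumber\\
\textrm{Subject to:}\quad&\sum_{i\notin A}\frac{x_i}{w(i,A)}\ge1\qquad\forall\,\emptyset\ne A\subseteq V\setminus\{s\}\label{eq:lp}\\
&x_i\ge0\qquad\forall i\in V.\nonumber
\end{align}
Every schedule is feasible, because the first node of $A$ to decode gets all its information from outside $A$.

The program has a flow formulation. For a node $i$, let $y_1<\cdots<y_r$ be the distinct finite values of $w_{ij}$, $j\ne i$, and let $y_{r+1}=\infty$. Given a nonincreasing function $F_i$ with $F_i(\infty)=0$, assign the weight $F_i(y_l)-F_i(y_{l+1})$ to the star $(i,y_l)$. The stars centered at $i\notin A$ that reach $A$ then have total weight $F_i(w(i,A))$.

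The \emph{star graph} has a vertex for each node and for each of these stars. Each star has an arc from its center, with capacity equal to its weight and cost equal to its duration. It has arcs of capacity $1$ and cost $0$ to the nodes that it reaches. By the max-flow min-cut theorem, this graph supports a unit flow from $s$ to each node if and only if
\begin{equation}
\sum_{i\notin A}F_i(w(i,A))\ge1\qquad\forall\,\emptyset\ne A\subseteq V\setminus\{s\}.
\label{eq:cuts}
\end{equation}
For $F_i(y)=x_i/y$ the weights are linear in $x$. Hence (\ref{eq:lp}) can be solved in polynomial time.

For the rest of this section, $x$ is an optimal solution of (\ref{eq:lp}) and $X=\sum_ix_i\le T^*$. We call $x(A)=\sum_{i\in A}x_i$ the \emph{mass} of $A$.

\subsection{A Greedy Algorithm}

Regard a star as an undirected hyperedge on the nodes that it reaches, including its center. Reciprocity lets us use a star from any of these nodes. If $j$ has the packet and $w_{ij}\le y$, then $j$ can inform $i$ in time $w_{ji}\le\kappa y$, after which $i$ transmits for time $y$. So the packet can be spread through any connected family of stars by a traditional schedule. A star $(i,y)$ takes time at most $(1+\kappa)y$, and only $y$ if its center is informed beforehand.

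\begin{lem}
In a $\kappa$-reciprocal network, suppose that a set $S\ni s$ has the packet. One can find in polynomial time a traditional completion of the broadcast with delay at most $\Gamma_n\big(X+\kappa\,x(V\setminus S)\big)$.
\label{lem:finish}
\end{lem}

\begin{IEEEproof}
Let $\theta_i=1$ for $i\in S$ and $\theta_i=1+\kappa$ otherwise. Give the star $(i,y)$ the price $\theta_iy$, and put $X'=\sum_i\theta_ix_i$. Start with the partition of $V$ into $S$ and singletons. Repeatedly choose a star with the least price per part reached, not counting the part of its center, and merge all parts that it reaches.

Suppose that there are $q+1$ parts and that the least ratio is $\rho$. For each $i$, the $k$th smallest value $w(i,A)$ over the $q$ parts $A\not\ni i$ is at least $k\rho/\theta_i$. Sum (\ref{eq:lp}) over the $q$ parts that do not contain $s$. This gives $q\le X'H_q/\rho$. As in (\ref{eq:step}), the total price is at most $\Gamma_nX'$. The chosen stars connect every node to $S$, and their prices bound the time needed to use them.
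\end{IEEEproof}

With $S=\{s\}$, this already gives the ratio $(1+\kappa)\Gamma_n$. To remove the factor $1+\kappa$, we need a set $S$ that holds almost all the mass and can be informed quickly.

\subsection{Informing Most of the Mass}

Let $\lambda=\lceil\sqrt{\ln n}\rceil$ and $B=3^\lambda$. We buy stars in rounds, paying their durations. Buying a directed path means buying the star $(i,w_{ij})$ for each of its arcs $(i,j)$.

A \emph{cluster} is a nonempty set of nodes that are connected to one another through purchased stars. The connections may pass through nodes outside the set. We maintain a family of disjoint clusters. One of them, the \emph{source cluster}, contains $s$. Nodes in no cluster of the family are \emph{loose}.

\begin{lem}
Let $1\le N\le n$ be rational. Suppose that there are at most $N$ clusters besides the source cluster, and that the loose nodes have mass at most $X/\lambda^2$. In polynomial time, one can buy stars of total duration $O(\lambda^2\ln\lambda)X$ and obtain a family with at most $N/B$ clusters besides the source cluster. The loose mass increases by at most $X/\lambda^3$.
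\label{lem:round}
\end{lem}

A direct greedy approach would spend on the order of $X\ln n$ to halve the number of clusters. The lemma divides this number by $B$ for little more. The idea is to separate long stars from short ones. Short stars span few scales, so they merge clusters efficiently. Long stars are bought only once in the round, and few of them are needed.

\begin{IEEEproof}
Put $\delta=\lambda^4BX/N$. Initially, all clusters other than the source cluster are \emph{active}. Some will become \emph{retired}.

\emph{Step 1: merging and retiring.} Let $q$ be the current number of active clusters, and put $\rho=8\lambda X/q$. For an active cluster $A$, let $d_A(i)$ be the length of a shortest directed path from $i$ to $A$ under $w$, and let $U_A(\tau)=\{i:d_A(i)\le\tau\}$. While $q>N/(2B)$, make one of the following moves.
\begin{enumerate}
\item Suppose that, for an active $A$, the set $U_A(2\rho)$ meets another cluster $A'$, or meets $U_{A'}(2\rho)$ for another active cluster $A'$. Buy paths of total length at most $4\rho$ that connect $A$ and $A'$. Absorb $A$ into $A'$, which keeps its status.
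\item Suppose that, for some $k\ge2$, a star $(i,k\rho)$ reaches $U_A(\rho)$ for $k$ active clusters $A$. Buy the star and a path of length at most $\rho$ from it to each of these clusters. Merge the $k$ clusters into one active cluster.
\item Suppose that an active $A$ satisfies
\begin{equation}
\sum_{i\in V}\frac{x_i}{\max\{\delta,w(i,U_A(\rho))\}}\ge\frac12.
\label{eq:retire}
\end{equation}
Retire $A$ and record the present set $U_A(\rho)$ as its \emph{target}. The target does not change if $A$ later absorbs other clusters. Reserve $\rho$ to pay for a future path from the target to $A$.
\end{enumerate}

We claim that some move is always available. Assume that the first two are not. Then the sets $U_A(2\rho)$ are disjoint and avoid $s$, and each $U_A(2\rho)\setminus A$ consists of loose nodes. A constraint of (\ref{eq:lp}) remains true when each term is capped at $1$. Apply it to the sets $U_A(\tau)$, average over $\tau\in[0,\rho]$, and sum over the active clusters:
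\begin{equation}
q\le\sum_A\frac1\rho\int_0^\rho\sum_{i\notin U_A(\tau)}\min\Big\{1,\frac{x_i}{w(i,U_A(\tau))}\Big\}\,d\tau.
\label{eq:moat}
\end{equation}
We divide the pairs $(i,A)$ in this sum into three types.

First, let $i\in U_A(2\rho)\setminus A$. Since $w(i,U_A(\tau))\ge d_A(i)-\tau$, the pair contributes at most
\[
\frac1\rho\int_0^\rho\min\{1,x_i/u\}\,du\le\frac1{n^2}+\frac{2\lambda^2x_i}{\rho},
\]
as one sees by splitting the integral at $\rho/n^2$. Such a node $i$ is loose and occurs for only one $A$. These pairs contribute at most $1/n+2X/\rho=1/n+q/(4\lambda)$ in total.

For every other pair, $u_{iA}:=w(i,U_A(\rho))$ exceeds $\rho$, and the contribution is at most $x_i/u_{iA}$. For fixed $i$, the $k$th smallest of these values $u_{iA}$ exceeds $k\rho$; for $k\ge2$ this holds because Move 2 is unavailable. The second type consists of the pairs with $u_{iA}\le\delta$. Since $\delta/\rho\le\lambda^3B$, they contribute at most
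\[
\frac X\rho\big(1+\ln(\lambda^3B)\big)\le\frac{2\lambda X}{\rho}=\frac q4.
\]
By (\ref{eq:moat}), the remaining pairs, which have $u_{iA}>\delta$, contribute at least $q/2$. Hence some $A$ satisfies (\ref{eq:retire}), proving the claim.

A move that lowers $q$ by $t$ costs at most $4\rho t=32\lambda Xt/q$, including any reserve. Every move but the last leaves $q>N/(2B)$. Thus Step 1 costs at most $32\lambda X(\ln(2B)+1)=O(\lambda^2)X$.

\emph{Step 2: collecting retired clusters.} Say that a retired cluster is \emph{collected} once a star chosen in this step reaches its target. Let $\mu$ be the mass of the retired clusters not yet collected. Let $\mu(i,y)$ be the mass of those among them whose targets are reached by $(i,y)$.

Consider (\ref{eq:retire}) for one retired cluster, with its recorded target. The terms whose denominator exceeds $4X$ sum to at most $1/4$, so the other terms sum to at least $1/4$. A denominator $u\le4X$ satisfies $\int_u^{8X}y^{-2}dy\ge1/(2u)$. Weighting the clusters by mass and summing, we get, whenever $\mu>0$,
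\[
\sum_ix_i\int_\delta^{8X}\frac{\mu(i,y)}{y}\,\frac{dy}{y}\ge\frac\mu8.
\]
Since $\ln(8X/\delta)\le\ln n\le\lambda^2$, some star with $\delta\le y\le8X$ has $\mu(i,y)\ge\mu y/(8\lambda^2X)$. To find one, it suffices to try $y=\delta$ and the values $w_{ij}$.

Buy such stars while $\mu>X/\lambda^3$. A star of duration $y$ multiplies $\mu$ by at most $e^{-y/(8\lambda^2X)}$. The total duration is therefore at most $(24\lambda^2\ln\lambda+8)X$. Each star has duration at least $\delta$, so at most $N/(2B)$ are bought. For each of them, use the reserves to connect it to the clusters that it collected, and merge these clusters. Declare the nodes of the uncollected retired clusters loose.

At most $N/(2B)$ active clusters and $N/(2B)$ merged clusters remain. The loose mass has grown by at most $X/\lambda^3$.
\end{IEEEproof}

\begin{IEEEproof} \emph{(Theorem \ref{thm:alg}(a)):}
Start with singleton clusters. Apply Lemma \ref{lem:round} with $N=n,n/B,n/B^2,\ldots$ as long as $N\ge1$. Since $B^\lambda>n$, there are at most $\lambda$ rounds. Thus the loose mass never exceeds $X/\lambda^2$, as the lemma requires. At the end only the source cluster $S$ remains, so $x(V\setminus S)\le X/\lambda^2$.

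The purchased stars have total duration $O(\lambda^3\ln\lambda)X$. By reciprocity, they inform $S$ in at most $1+\kappa$ times this duration. Lemma \ref{lem:finish} then completes the broadcast in time $(1+\kappa/\lambda^2)\Gamma_nX$. Adding the two delays and using $X\le T^*$ gives the stated bound.
\end{IEEEproof}

\subsection{Networks without Reciprocity}

We use the following result of Friggstad, K\"onemann and Shadravan \cite[Theorem 1]{fks}. Consider a directed Steiner tree instance with $n$ terminals in which no arc joins two Steiner vertices. One can find in polynomial time a tree whose cost is at most $2H_n$ times the optimum of the cut relaxation. That optimum is the least cost of arc capacities supporting a unit flow from the root to each terminal.

\begin{IEEEproof} \emph{(Theorem \ref{thm:alg}(b)):}
The star graph is such an instance, with root $s$ and with the stars as Steiner vertices. A Steiner tree in it gives a traditional schedule of no greater cost. Define
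\[
F_i(y)=\frac{\min\{1,x_i/y\}}{1-1/\ln n}\quad\textrm{for }y\le X\ln n,
\]
and $F_i(y)=0$ for larger $y$. In a constraint of (\ref{eq:lp}), the terms with $w(i,A)>X\ln n$ sum to at most $1/\ln n$. Hence (\ref{eq:cuts}) holds. By summation by parts, the resulting capacities cost at most
\[
\sum_i\int_0^\infty F_i(y)\,dy=\frac{\sum_{i:x_i>0}x_i\big(1+\ln((X\ln n)/x_i)\big)}{1-1/\ln n}\le(1+o(1))X\ln n,
\]
where the last step uses $\sum_ix_i\ln(X/x_i)\le X\ln(n+1)$. Multiplying by $2H_n$ completes the proof.
\end{IEEEproof}

\section{Hardness of Approximation}
\label{section:hard}

\begin{thm}
Fix $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(L^{O(\log\log L)})$, no polynomial time algorithm approximates $T^*$ within a factor $(\frac12-\eta)\ln^2n$ on all large symmetric networks.
\label{thm:hard}
\end{thm}

The reduction modifies the network of Theorem \ref{thm:gain}. Each transmitter is replaced by several versions, one for each local view of a proof. Each receiver is replaced by a group, of which only one member needs to decode from the transmitters. Two transmitters help the same member only when their views agree on the proof positions assigned to the group. For a satisfiable formula, all views can be made to agree. For an unsatisfiable one, agreement is so rare that the lower bound for traditional schedules applies to all schedules.

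We fix $K$ and $\eps=1/K$ as in Section \ref{section:scales}. Implied constants may depend on $\eps$, and $o(1)$ refers to growing formula size.

\subsection{Test Systems}

A \emph{test system} has a set $W$ of positions and a set $Y$ of tests. Each test $y$ has a list $\pi_1(y),\ldots,\pi_Q(y)$ of positions, with repetitions allowed, and a set $\mathcal A_y\subseteq\{0,1\}^Q$ of \emph{views}. A \emph{proof} is a map $\beta:W\to\{0,1\}$. For $a\in\mathcal A_y$, let $\agr(y,a;\beta)$ be the fraction of indices $l$ with $a_l=\beta(\pi_l(y))$.

\begin{lem}
There is a constant $\gamma\in(0,1)$, depending on $\eps$, and a polynomial time map from 3-CNF formulas of large size $L$ to test systems, with the following properties. Write $M_0=|Y|$.
\begin{enumerate}
\item $M_0\ge L$, and $|W|$, $Q$ and all $|\mathcal A_y|$ are at most $M_0^\eps$.
\item If the formula is satisfiable, there is a proof for which every test has a view of agreement $1$.
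\item Otherwise, for every proof, at most $M_0^\eps$ tests have a view of agreement greater than $1-\gamma$.
\end{enumerate}
\label{lem:base}
\end{lem}

Lemma \ref{lem:base} is derived from published results in Appendix A. If some $\mathcal A_y$ is empty, the formula is unsatisfiable and nothing is left to decide. We therefore assume that no $\mathcal A_y$ is empty.

We next take a product. Put
\[
k=\Big\lceil\frac{20}{\gamma\eps}\ln\ln M_0\Big\rceil,\qquad M=M_0^k,\qquad D=Q^k\le M^\eps.
\]
A \emph{site} is a tuple $v=(y_1,\ldots,y_k)\in Y^k$. A \emph{label} of $v$ is a tuple $a=(a^1,\ldots,a^k)$ with $a^j\in\mathcal A_{y_j}$. The site $v$ has $D$ \emph{probes} $e=(v,l_1,\ldots,l_k)$, where $1\le l_j\le Q$. The \emph{address} of this probe is $(\pi_{l_1}(y_1),\ldots,\pi_{l_k}(y_k))\in W^k$. The label $a$ gives it the value $a(e)=(a^1_{l_1},\ldots,a^k_{l_k})\in\{0,1\}^k$.

For an arbitrary map $\beta:W^k\to\{0,1\}^k$, let $\agr(v,a;\beta)$ be the fraction of probes $e$ of $v$ for which $a(e)$ equals the value of $\beta$ at the address of $e$.

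\begin{lem}
Suppose that the formula is unsatisfiable. For every $\beta:W^k\to\{0,1\}^k$, at most $M^{5\eps}$ pairs $(v,a)$ satisfy $\agr(v,a;\beta)>\ln^{-5}M$.
\label{lem:product}
\end{lem}

\begin{IEEEproof}
Let $p=(2/\gamma)\ln M_0$ and $Z=M_0^{3\eps}$. By Lemma \ref{lem:base}, every proof $\beta_0:W\to\{0,1\}$ satisfies
\begin{equation}
\sum_{y,a}\agr(y,a;\beta_0)^p\le M_0^{2\eps}+M_0^{1+\eps}e^{-\gamma p}\le Z.
\label{eq:moment}
\end{equation}
For $\psi:W\times\{0,1\}\to[0,\infty)$, define $(\Phi\psi)(y,a)=\frac1Q\sum_l\psi(\pi_l(y),a_l)$. Suppose that $\psi(w,0)+\psi(w,1)\le1$ for all $w$. Then there is a random proof $\beta_0$ with $\psi(w,b)\le\Pr[\beta_0(w)=b]$ for all $w,b$. By (\ref{eq:moment}) and convexity, $\sum_{y,a}(\Phi\psi)^p\le Z$. After rescaling, we obtain for every $\psi\ge0$
\begin{equation}
\sum_{y,a}(\Phi\psi)(y,a)^p\le Z\max_w\Big(\sum_b\psi(w,b)\Big)^p\le Z\sum_w\Big(\sum_b\psi(w,b)\Big)^p.
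\label{eq:one}
\end{equation}

We claim that every $\psi\ge0$ on $(W\times\{0,1\})^k$ satisfies
\begin{equation}
\sum_{v,a}(\Phi^{\otimes k}\psi)(v,a)^p\le Z^k\sum_{w\in W^k}\Big(\sum_{b\in\{0,1\}^k}\psi(w,b)\Big)^p.
\label{eq:tensor}
\end{equation}
Fix the last $k-1$ coordinates $(v',a')$ of $(v,a)$, and apply (\ref{eq:one}) in the first coordinate. By linearity, the sum over that coordinate is at most
\[
Z\sum_{w_1\in W}(\Phi^{\otimes(k-1)}\psi_{w_1})(v',a')^p,\qquad\psi_{w_1}=\psi(w_1,0,\cdot)+\psi(w_1,1,\cdot).
\]
Summing over $(v',a')$ and using induction on $k$ proves (\ref{eq:tensor}).

Now let $\psi(w,b)$ be the indicator of $\beta(w)=b$. Then (\ref{eq:tensor}) gives $\sum_{v,a}\agr(v,a;\beta)^p\le(Z|W|)^k\le M^{4\eps}$. For large $M_0$ we have $\ln\ln M\le2\ln\ln M_0$, so the choice of $k$ gives $(\ln^5M)^p\le M^\eps$. The lemma follows by Markov's inequality.
\end{IEEEproof}

\subsection{Network Construction}

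Use the scales of Section \ref{section:scales} for this value of $M$, and let $G=\lfloor M^{6\eps}\rfloor$. For each scale $m$, we build checks whose elements are probes.

\emph{Classes.} Partition the $M$ sites into \emph{blocks} of between $Gm$ and $2Gm$ sites. A \emph{class} consists of all probes with a given address whose sites lie in a given block. There are at most $M^{1+\eps}/(Gm)$ classes. Discard those with fewer than $M^\eps m$ probes. This removes at most $M^{1+2\eps}/G=o(MD)$ probes.

For a remaining class with $t$ probes, let $q$ be the largest prime not exceeding $t/(Km)$, and discard probes until exactly $qKm$ are left. From now on, a class means such a trimmed set $\Omega$. By the prime number theorem, the classes retain $(1-o(1))MD$ probes in total. Each class has $M^\eps/(2K)\le q\le M^{7\eps}$.

\emph{Buckets.} Arrange a class in $Km$ rows, each indexed by $\mathbb F_q$. Assign to the rows distinct polynomials $f$ over $\mathbb F_q$ with degree at most $2K$ and zero constant term. This is possible because $q^{2K}\ge Km$. For each $(z,c)\in\mathbb F_q^2$, form a bucket by taking entry $c+f(z)$ from each row $f$.

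Every probe of the class lies in exactly $q$ of these $q^2$ buckets. Two distinct probes lie together in at most $2K$ buckets. Indeed, probes in the same row share no bucket, and entries $u,u'$ of distinct rows $f,f'$ share one only when $(f-f')(z)=u-u'$.

\emph{Checks.} Apply Lemma \ref{lem:checks} to every bucket. Each resulting check consists of $m$ probes with a common address. The number of checks at this scale is at most
\[
\sum_\Omega q^2Kgm=g\sum_\Omega q|\Omega|\le gM^{1+8\eps}.
\]

The network has a \emph{transmitter} $(v,a)$ for each site and each of its labels. For each check $J$ at each scale, it has a \emph{group} of $2^k$ receivers $(J,b)$, $b\in\{0,1\}^k$. Links are symmetric, and their capacities are as follows:
\begin{itemize}
\item $1$ between $s$ and each transmitter;
\item $|\{e\in J: e\textrm{ is a probe of }v\textrm{ and }a(e)=b\}|/|J|$ between $(v,a)$ and $(J,b)$;
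\item $n$ between two receivers of the same group;
\item $0$ between all other pairs.
\end{itemize}
There are at most $M^{1+\eps}$ transmitters. Also, $g$, $2^k$ and the number of scales are all $M^{o(1)}$. Hence $M\le n\le M^{1+9\eps}$, and the construction takes time $M^{O(1)}=L^{O(\log\log L)}$.

\subsection{Characterizing the Optimal Delay}

\begin{lem}
If the formula is satisfiable, then $T^*\le M+2$. Otherwise, $T^*\ge(\frac12-10\eps)M\ln^2M$.
\label{lem:gap}
\end{lem}

\begin{IEEEproof}
Suppose first that the formula is satisfiable. Give each site the label read from the proof in Lemma \ref{lem:base}. Let $s$, and then these $M$ transmitters, send for one unit of time each. All probes of a check $J$ have the same address, so they receive the same value $b$. The receiver $(J,b)$ therefore decodes. It informs its group in time $1/n$. The total delay is at most $M+2$.

Now suppose that the formula is unsatisfiable, and let $x$ be any schedule. For a site $v$ and a probe $e$ of $v$, write
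\[
x_v=\sum_ax_{(v,a)},\qquad x(e,b)=\sum_{a:\,a(e)=b}x_{(v,a)}.
\]
The first receiver of a group to decode gets all its information from transmitters. Hence every check $J$ has a value $b$ with
\begin{equation}
\sum_{e\in J}x(e,b)\ge|J|.
\label{eq:decode}
\end{equation}
We may assume that $\sum_vx_v\le M\ln^2M$, since otherwise we are done. By Lemma \ref{lem:integrate}, it suffices to prove (\ref{eq:tail}) for the numbers $x_v$.

Suppose that (\ref{eq:tail}) fails at a scale $m$. Call a site $v$ and its probes \emph{heavy} if $x_v>(1-\eps)m$. Let $\tilde x$ be obtained from $x$ by setting all durations at heavy sites to zero. Choose a class $\Omega$ at this scale with probability proportional to its size, and then one of its $q^2$ buckets $\mathcal B$ uniformly. We show that some outcome has few heavy probes and little agreement among its other probes.

\emph{Heavy probes.} Each retained probe lies in $\mathcal B$ with probability $(1+o(1))Km/(MD)$. As (\ref{eq:tail}) fails, the expected number of heavy probes in $\mathcal B$ is at most $(1+o(1))(K-3)\ln m$. Note that $(K-3)/(K-2)<1-\eps$. By Markov's inequality, with probability at least $\eps$, the bucket has at most $(K-2)\ln m$ heavy probes.

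\emph{Agreement.} Let $\tilde x(\Omega,b)=\sum_{e\in\Omega}\tilde x(e,b)$, and define
\[
\sigma(\Omega)=\frac{\max_b\tilde x(\Omega,b)}{|\Omega|},\qquad\nu(\Omega)=\frac{\sum_b\tilde x(\Omega,b)}{|\Omega|}.
\]
Our assumption on $\sum_vx_v$ gives $\E\nu\le(1+o(1))\ln^2M$.

To bound $\E\sigma$, fix a block $P$. Its classes have distinct addresses, so a single map $\beta_P:W^k\to\{0,1\}^k$ selects a maximizing value $b$ for each of them. Every duration in $\tilde x$ at a transmitter is at most $m$. Lemma \ref{lem:product} therefore gives
\begin{align*}
\sum_{\Omega\textrm{ from }P}\max_b\tilde x(\Omega,b)
&\le D\sum_{v\in P}\sum_a\tilde x_{(v,a)}\agr(v,a;\beta_P)\\
&\le D\Big(\ln^{-5}M\sum_{v\in P}x_v+M^{5\eps}m\Big).
\end{align*}
There are at most $M/(Gm)$ blocks. Summing over them and dividing by the number of retained probes gives $\E\sigma\le(1+o(1))\ln^{-3}M$. Thus, with probability $1-o(1)$, we have $\sigma\le\ln^{-11/4}M$ and $\nu\le\ln^{9/4}M$, and hence $\sigma\nu\le\ln^{-1/2}M$.

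Now define, summing over ordered pairs,
\[
\Pi=\sum_b\ \sum_{e,e'\in\mathcal B,\ e\ne e'}\tilde x(e,b)\,\tilde x(e',b).
\]
Two distinct probes share at most $2K$ buckets, and $|\Omega|=qKm$. Hence
\[
\E[\Pi\mid\Omega]\le\frac{2K}{q^2}\sum_b\tilde x(\Omega,b)^2\le2K^3m^2\sigma(\Omega)\nu(\Omega).
\]
It follows that $\Pi<\eps m^2$ with probability $1-o(1)$.

\emph{Contradiction.} Some bucket therefore has both $\Pi<\eps m^2$ and at most $(K-2)\ln m$ heavy probes. By Lemma \ref{lem:checks}, one of its checks $J$ contains no heavy probe. Take $b$ as in (\ref{eq:decode}), so that $I:=\sum_{e\in J}\tilde x(e,b)\ge m$. Each term of this sum is at most $(1-\eps)m$. Consequently,
\[
\Pi\ge I^2-\sum_{e\in J}\tilde x(e,b)^2\ge I\big(I-(1-\eps)m\big)\ge\eps m^2,
\]
a contradiction. Thus (\ref{eq:tail}) holds at every scale.
\end{IEEEproof}

\begin{IEEEproof} \emph{(Theorem \ref{thm:hard}):}
Since $n\le M^{1+9\eps}$, we have $\ln^2M\ge(1-18\eps)\ln^2n$. For large formulas, the two bounds of Lemma \ref{lem:gap} differ by a factor greater than $(\frac12-20\eps)\ln^2n$. Choose $\eps\le\eta/20$. An algorithm with the stated ratio would then decide 3-SAT deterministically in time $M^{O(1)}=L^{O(\log\log L)}$.
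\end{IEEEproof}

\section{Conclusions}

The quantity $\frac12\ln^2n$ governs broadcast with mutual information accumulation in two ways. Asymptotically, it is the largest gain that accumulation can give in any network. On networks that are reciprocal up to a constant factor, it is also the best approximation ratio available in polynomial time, provided that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(L^{O(\log\log L)})$.

Some questions remain. Without reciprocity, our results place the best leading constant between $\frac12$ and $2$, and we have not determined it. We have not proved Theorem \ref{thm:hard} under the weaker assumption $\mathrm P\ne\mathrm{NP}$. Finally, our hard instances use general capacity matrices, and they do not rule out better ratios when capacities are determined by Euclidean distances.

\section*{Appendix A \\ Proof of Lemma \ref{lem:base}}

The argument follows the amplification in \cite{zuck}, adapted so that a failing test is wrong in a constant fraction of its positions. We use three published results.

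\emph{Verifier} \cite{hastad}. For every integer $f\ge2$, 3-SAT has a non-adaptive polynomial time verifier that uses $r=O(\log L)$ random bits and reads $4f+f^2$ bits of a proof of polynomial length. It has free bit complexity $4f$, so each random string has at most $2^{4f}$ accepting answer patterns. It always accepts a correct proof. For an unsatisfiable formula, it accepts any proof with probability at most $2^{1-f^2}$.

\emph{Condenser} \cite{bkssw,raz,zuck}. For every $\eps>0$ there is an integer $c$ with the following property. For each large $\ell$, there are an integer $\ell'\in[\ell/c,\ell]$ and efficiently computable maps $E_1,\ldots,E_c:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ such that, for every set $\mathcal Z$ of at most $2^{0.99\ell'}$ strings, at most $2^{\eps\ell}$ inputs have all $c$ images in $\mathcal Z$. This is the set form of a somewhere condenser with a constant number of outputs, from entropy rate $\eps$ to rate $0.995$.

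\emph{Expander walks} \cite[Sections 3 and 8]{hlw}. For even $r$, there is an explicit $8$-regular graph on $2^r$ vertices whose nontrivial normalized eigenvalues are at most $5\sqrt2/8$ in absolute value. In a regular graph with such an eigenvalue bound $\xi$, a random walk with uniform start lies in a given set of density $\zeta$ at each of $u$ prescribed times with probability at most $(\zeta+\xi)^{u-1}$.

Take $c$ from the condenser. Choose $f$ so that $j=f^2-1$ satisfies $j\ge10$ and $fc/(5j)\le\eps$. Pad $r$ to be even. The $6j$th power of the expander has degree $2^{18j}$ and eigenvalue bound $2^{-j}$. Let $\ell$ be a sufficiently large constant multiple of $\lceil\log_2L\rceil$, so that in particular $r\le\ell'/10$. Put $t=\lfloor\ell'/(20j)\rfloor$. Since $r+18j(t-1)\le\ell'$, an $\ell'$-bit string specifies a walk with $t$ vertices, and hence $t$ runs of the verifier.

Let $Y=\{0,1\}^\ell$, and let $W$ be the set of proof positions. The test $y$ lists all queries of the $ct$ runs specified by $E_1(y),\ldots,E_c(y)$. Its views are the concatenations of accepting patterns of these runs. Then
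\[
Q=ct(4f+f^2),\qquad|\mathcal A_y|\le2^{4fct}\le2^{\eps\ell}=M_0^\eps.
\]
The other size bounds follow from the choice of $\ell$. Perfect completeness gives the second property.

For the third property, fix a proof for an unsatisfiable formula. Let $\mathcal Z$ consist of the $\ell'$-bit strings for which at least $t/2$ runs accept. For large $L$, a union bound shows that its density is at most
\[
2^t\big(2^{1-j}\big)^{t/2-1}\le2^{-jt/3}\le2^{-\ell'/100}.
\]
Hence all but $M_0^\eps$ tests have an image outside $\mathcal Z$, and so have more than $t/2$ rejecting runs. Every view of such a test differs from the proof in at least one query of each rejecting run. The third property follows with $\gamma=1/(2c(4f+f^2))$.

\section*{Appendix B \\ An Example with Five Nodes}

The broadcast search in \cite[Section V-D]{un} changes the transmitter only when a new node decodes. This restriction can exclude all optimal schedules. Take nodes $s,a,b,u,v$ with symmetric capacities
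\[
C_{sa}=C_{sb}=1,\qquad C_{au}=C_{bv}=2,\qquad C_{av}=C_{bu}=1,
\]
and all other capacities zero. The durations $x_s=1$ and $x_a=x_b=1/3$ form a schedule of delay $5/3$.

Under the restriction, $a$ and $b$ decode at time $1$. One of them, say $a$, then transmits for time $1/2$, until $u$ decodes. Node $v$ still lacks half the packet, which takes at least $1/4$ more. The delay is therefore at least $7/4>5/3$.

\begin{thebibliography}{99}

\bibitem{molisch}
A. F. Molisch, N. B. Mehta, J. S. Yedidia, and J. Zhang, ``Performance of fountain codes in collaborative relay networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 6, no. 11, 2007.

\bibitem{draper}
S. C. Draper, L. Liu, A. F. Molisch, and J. S. Yedidia, ``Cooperative routing for wireless networks using mutual-information accumulation,'' arXiv:0908.3886, 2009.

\bibitem{un}
R. Urgaonkar and M. J. Neely, ``Optimal routing with mutual information accumulation in wireless networks,'' arXiv:1008.4896, 2010.

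\bibitem{feige}
U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, no. 4, 1998.

\bibitem{maric}
I. Mari\'c and R. D. Yates, ``Cooperative multihop broadcast for wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 22, no. 6, 2004.

\bibitem{agarwal}
M. Agarwal, J. H. Cho, L. Gao, and J. Wu, ``Energy efficient broadcast in wireless ad hoc networks with hitch-hiking,'' in \emph{Proc. IEEE INFOCOM}, 2004.

\bibitem{hong}
Y.-W. Hong and A. Scaglione, ``Energy-efficient broadcasting with cooperative transmissions in wireless sensor networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 5, no. 10, 2006.

\bibitem{baghaie}
M. Baghaie, B. Krishnamachari, and A. F. Molisch, ``Algorithmic aspects of energy-delay tradeoff in multihop cooperative wireless networks,'' arXiv:1102.2825, 2011.

\bibitem{khab}
M. Khabbazian and K. Gharouni Saffar, ``The gain of energy accumulation in multi-hop wireless network broadcast,'' arXiv:1907.05517, 2019.

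\bibitem{calinescu}
G. C\u{a}linescu, S. Kapoor, A. Olshevsky, and A. Zelikovsky, ``Network lifetime and power assignment in ad hoc wireless networks,'' in \emph{Proc. ESA}, 2003.

\bibitem{hk03}
E. Halperin and R. Krauthgamer, ``Polylogarithmic inapproximability,'' in \emph{Proc. ACM STOC}, 2003.

\bibitem{chvatal}
V. Chv\'atal, ``A greedy heuristic for the set-covering problem,'' \emph{Math. Oper. Res.}, vol. 4, no. 3, 1979.

\bibitem{klein}
P. Klein and R. Ravi, ``A nearly best-possible approximation algorithm for node-weighted Steiner trees,'' \emph{J. Algorithms}, vol. 19, no. 1, 1995.

\bibitem{guha}
S. Guha, A. Moss, J. Naor, and B. Schieber, ``Efficient recovery from power outage,'' in \emph{Proc. ACM STOC}, 1999.

\bibitem{lund}
C. Lund and M. Yannakakis, ``On the hardness of approximating minimization problems,'' \emph{J. ACM}, vol. 41, no. 5, 1994.

\bibitem{hastad}
J. H{\aa}stad and S. Khot, ``Query efficient PCPs with perfect completeness,'' \emph{Theory of Computing}, vol. 1, pp. 119--148, 2005.

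\bibitem{zuck}
D. Zuckerman, ``Linear degree extractors and the inapproximability of max clique and chromatic number,'' \emph{Theory of Computing}, vol. 3, pp. 103--128, 2007.

\bibitem{ds}
I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. ACM STOC}, 2014.

\bibitem{mosh}
D. Moshkovitz, ``Parallel repetition from fortification,'' in \emph{Proc. IEEE FOCS}, 2014.

\bibitem{fks}
Z. Friggstad, J. K\"onemann, and M. Shadravan, ``A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs,'' arXiv:1604.08132, 2016.

\bibitem{bkssw}
B. Barak, G. Kindler, R. Shaltiel, B. Sudakov, and A. Wigderson, ``Simulating independence: New constructions of condensers, Ramsey graphs, dispersers, and extractors,'' \emph{J. ACM}, vol. 57, no. 4, 2010.

\bibitem{raz}
R. Raz, ``Extractors with weak random seeds,'' in \emph{Proc. ACM STOC}, 2005.

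\bibitem{hlw}
S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, no. 4, 2006.

\end{thebibliography}

\end{document}
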